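# A Sharp Trade-off between Data and Program Size in Learning Regions of Attraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Tacchi, Lian and Jones certify a region of attraction from $n$ samples of a vector field and a Lipschitz bound. Their second order cone program has one decrease constraint for each of the $\nu$ vertex–cell pairs of a tessellation. We determine how small this program can be in dimension $d$. If the Euclidean Lipschitz constant of the field is at most $1-\theta$ times the bound in use, then every successful instance satisfies
$$\ln(3\min\{n,\nu\})\,\ln(3\nu)\ \ge\ \theta d^2/64,$$
whatever the system, the samples and the tessellation. Thus $\nu\ge\frac13e^{\sqrt\theta\,d/8}$ even with unlimited data. For fields close to $\dot x=-x$, small $\theta$, large $d$ and freely placed samples, the inequality is sharp up to a constant factor along the whole trade-off curve. The loss is caused by the cone test itself. We give $3d+3$ samples from which $d+1$ linear matrix inequalities of order $3d$ certify a piecewise affine Lyapunov function, while the cone program needs $2^{\Omega(d)}$ constraints on every tessellation.

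**Keywords:** Data-driven stability analysis, Piecewise affine Lyapunov functions, Cone programming, Lower bounds, Convex geometry.

## 1 Introduction

Finitely many samples of a vector field, together with a Lipschitz bound, can prove that a set is attracted to an equilibrium. Tacchi, Lian and Jones [1] search for such a proof by convex optimization. They tessellate the state space, take a piecewise affine (PWA) Lyapunov function (LF), and split its gradient on each cell among the samples. Decrease is then tested at the vertices of the cell, which gives a second order cone program (SOCP).

A main argument for this method is its cost. The program is solved in time polynomial in the number $n$ of samples, the dimension $d$ and the number $\nu$ of vertex–cell pairs, and it avoids semidefinite programming (SDP). However, $\nu$ must be large enough for the program to succeed, and [1] leaves the choice of a good tessellation to future work. We ask what the best tessellation and the best samples can achieve. The answer depends on the relative slack $\theta$ in the Lipschitz bound. Our results are the following, in the Euclidean norm unless stated otherwise.

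- For every system with slack $\theta$, success requires $\ln(3\min\{n,\nu\})\ln(3\nu)\ge\theta d^2/64$ (Theorem 6). Additional data can reduce the program, but never below size $\frac13e^{\sqrt\theta d/8}$.
- If the cells are simplices, as in the experiments of [1], then $\nu\ge d^{-2}(\theta(d-1)/4)^{(d-1)/2}$ (Theorem 7). For arbitrary cells and every $q$-norm, $\nu\ge e^{\theta^2d/8}$ (Proposition 8).
- For fields close to $-x$, small $\theta$ and large $d$, both Euclidean bounds are attained up to absolute constants in the exponent (Theorem 10).
- In the same regime, an SDP whose multipliers vary within a cell succeeds with $n,\nu=e^{O(\theta d)}$, and no Lyapunov certificate exists with fewer than $e^{\theta d/2}$ samples. For $\theta=1/(32d)$ there is a dataset on which this SDP has polynomial size while the SOCP must have exponential size (Theorem 14).

The constructions use samples outside the certified set, as the sequential algorithm of [1] permits. The lower bounds put no restriction on the sample locations.

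### Previous Work

The closest results are in [1]. Its Lemma 11 shows that success requires certain balls around the samples to cover the tessellated set. Its Appendix B treats the limit of dense data and fine cells, without counting cells. The covering condition forces $e^{\theta d/2}$ samples (Proposition 3 below), but it does not involve the cells. It therefore detects neither the exponent $\sqrt\theta\,d$ nor the trade-off.

Later work on Lipschitz data includes a sum-of-squares formulation [2], a linear program with a different vertex test [3], and counterexample-guided sampling [4]. Martin and Allgöwer [5] use SDP with derivative bounds. Sufficient sample sizes for learning from trajectories appear in [6, 7]. Lower bounds on the complexity of LFs are known for specially constructed switched systems [8] and polynomial systems [9]. Our bounds apply to every system with Lipschitz slack, including those that have very simple LFs. We know of no published lower bound on the size of the program of [1].

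The geometric model for our result is the inequality of Figiel, Lindenstrauss and Milman [10]. A convex polytope lying between concentric balls of radii $r$ and $1$ satisfies
$$\ln(\#\text{facets})\,\ln(\#\text{vertices})\ge c\,r^2d^2.$$
It does not apply directly here, since the LF may be nonconvex and the cells and samples may lie at unrelated scales. The main new step, Lemma 5, extracts a configuration with a single scale from the cone constraints. After that step we borrow the random-direction argument behind the inequality (see Milo [11]) and Barvinok's refinement for few facets [12]. Building extremal polytopes from products and free sums is also an established idea [10, 11].

Section 2 fixes the setting. Section 3 proves the lower bounds, and Section 4 attains the Euclidean ones. Section 5 gives the semidefinite test and the separation, and Section 6 concludes. Appendix A constructs the polytopes that we need.

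**Notation.** Except in Section 3.4, $\|\cdot\|$ is the Euclidean norm, $\mathbf B$ is its closed unit ball and $\|\cdot\|^*=\|\cdot\|$ is its dual norm. We write $\mathrm{co}$ for the convex hull. A *ray* is a set $\{tu:t>0\}$ with $u\ne0$. The constants $c,C,C_0$ and those hidden in $O,\Omega,\Theta$ are positive and absolute. For a fixed unit vector $w$ and $u$ uniform on the unit sphere of $\mathbb R^d$, we use the cap bound [13, Lemma 2.2]
$$\mathbb P(w^\top u\ge t)\le e^{-dt^2/2}\qquad(t\ge0).\tag{1}$$

## 2 Certificates from fixed data

### 2.1 The cone program

Consider $\dot x=f(x)$ in $\mathbb R^d$, with $d\ge2$ and $f(0)=0$. A Lipschitz bound $M$ is known, and we rescale time so that $M=1$. The dataset consists of pairs $(x_i,f_i)$ with $f_i=f(x_i)$, $1\le i\le n$. The velocities compatible with it at $x$ form the set
$$\mathbf F(x)=\{v:\|v-f_i\|\le\|x-x_i\|\text{ for all }i\}.$$

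Let $\mathbf X$ be a bounded open set, and let $\mathbf A\subset\mathbf X$ be a compact neighbourhood of the origin that is known to be attracted. A *tessellation* is a family of convex polytopes $\mathbf Y_1,\dots,\mathbf Y_m$, called cells, with disjoint interiors and union $\overline{\mathbf X\setminus\mathbf A}$. The cell $\mathbf Y_k$ has vertices $y_{k,1},\dots,y_{k,\nu_k}$. The *size* of the tessellation is
$$\nu=\nu_1+\dots+\nu_m,$$
which is the parameter used in the cost estimate of [1, Section 5.2]. The samples need not lie in $\mathbf X$. This is the situation of [1, Algorithm 3], where $\mathbf X$ is a candidate inside a larger sampled set.

**Definition 1.** Let $V$ be continuous on $\overline{\mathbf X\setminus\mathbf A}$ and affine on each $\mathbf Y_k$, with gradient $g_k$. It is a *robust LF* if $g_k^\top v<0$ for all $k$, all $x\in\mathbf Y_k$ and all $v\in\mathbf F(x)$. It is a *cone certificate* if there are vectors $\gamma_{i,k}$ with $\sum_i\gamma_{i,k}=g_k$ and
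$$\sum_{i=1}^n\Big(f_i^\top\gamma_{i,k}+\|\gamma_{i,k}\|^*\,\|y_{k,l}-x_i\|\Big)<0\qquad\text{for all }k,l.\tag{2}$$

With $x$ in place of $y_{k,l}$, the left side of (2) is convex in $x$ and bounds $g_k^\top v$ from above on $\mathbf F(x)$. So a cone certificate is a robust LF. Condition (2) is that of [1, Theorem 8], and the algorithms of [1] succeed only when they have found a cone certificate.

**Problem 2.** Given $n$ and $d$, how small can the size of a cone certificate be, if the samples, the sets $\mathbf X$ and $\mathbf A$, and the tessellation are all chosen as favourably as possible?

### 2.2 Lipschitz slack and the least amount of data

**Assumption I.** There is a $\theta\in(0,1)$ such that $\|f_i\|\le(1-\theta)\|x_i\|$ for all $i$.

Since $f(0)=0$, this holds whenever the true Lipschitz constant is at most $(1-\theta)M$. The covering condition of [1] then gives a first benchmark.

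**Proposition 3.** *Under Assumption I, if $n<e^{\theta d/2}$, then some $1$-Lipschitz field that agrees with the data vanishes on an entire ray. In particular, no robust LF exists.*

*Proof.* By (1), some unit vector $u$ satisfies $u^\top x_i\le\sqrt\theta\,\|x_i\|$ for all $i$. For $t\ge0$ this gives
$$\|tu-x_i\|^2\ge(1-\theta)\|x_i\|^2\ge\|f_i\|^2.$$
The map that sends each $x_i$ to $f_i$ and each $tu$ to $0$ is therefore $1$-Lipschitz. By Kirszbraun's theorem it extends to $\mathbb R^d$ with the same constant. Finally, the ray meets $\mathbf X\setminus\mathbf A$ just beyond its last point in $\mathbf A$, and there $0\in\mathbf F(x)$. ∎

## 3 Lower bounds on the size of the cone program

We use only that every ray meets a cell on which (2) holds. The bounds thus apply to each stage of the sequential algorithm of [1]. They also apply if (2) is required only on the cells that meet one level surface around the origin.

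### 3.1 The directions served by one cell

The covering condition says that each point of a cell is close to some sample. Because the $\gamma_{i,k}$ are constant on the cell, (2) implies a stronger statement.

**Lemma 4.** *In any norm, if (2) holds on $\mathbf Y_k$, then there is a probability vector $(\lambda_i)_{i\le n}$ with at most $\nu_k$ nonzero entries such that*
$$\sum_i\lambda_i\big(\|y-x_i\|-\|f_i\|\big)<0\qquad\text{for all }y\in\mathbf Y_k.\tag{3}$$

*Proof.* Let $z_i\in\mathbb R^{\nu_k}$ have entries $\|y_{k,l}-x_i\|-\|f_i\|$. Since $f_i^\top\gamma_{i,k}\ge-\|f_i\|\,\|\gamma_{i,k}\|^*$, all entries of $\sum_i\|\gamma_{i,k}\|^*z_i$ are negative. By Carathéodory's theorem for cones, this vector is a nonnegative combination of at most $\nu_k$ of the $z_i$. Normalizing the coefficients gives (3) at the vertices, and convexity extends it to the cell. ∎

Fix such a vector for each cell, and let $I_k$ be the set of indices in its support with $x_i\neq0$. For $i\in I_k$, put $\hat x_i=x_i/\|x_i\|$ and let $\pi_i$ be the orthogonal projection onto $\hat x_i^\perp$. Define
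$$w_{i,k,l}=\frac{\pi_iy_{k,l}}{\|\pi_iy_{k,l}\|},\qquad \mathbf T_{i,k}=\hat x_i+\sqrt{2/\theta}\;\mathrm{co}\{0,w_{i,k,1},\dots,w_{i,k,\nu_k}\},$$
with $w_{i,k,l}=0$ if $\pi_iy_{k,l}=0$. Each $\mathbf T_{i,k}$ is a polytope in the hyperplane tangent to the unit sphere at $\hat x_i$. There are at most $\nu$ of these polytopes.

**Lemma 5.** *Under Assumption I, if (2) holds on $\mathbf Y_k$, then every ray that meets $\mathbf Y_k$ meets $\mathbf T_{i,k}$ for some $i\in I_k$.*

*Proof.* Let $x\in\mathbf Y_k$, and write $x=\mathbb Ey$ for a random vertex $y$ of $\mathbf Y_k$. Taking expectations in (3) gives an index $i$ in the support of $\lambda$ with
$$\mathbb E\|y-x_i\|<\|f_i\|\le(1-\theta)\|x_i\|.$$
In particular $x_i\ne0$, so $i\in I_k$. Dividing $x$, $y$ and $x_i$ by $\|x_i\|$ changes neither the ray nor $\mathbf T_{i,k}$. We may therefore assume that $x_i=\hat x_i$.

Put $h=\hat x_i^\top x$, $\alpha=\|y-\hat x_i\|$ and $\beta=1-\hat x_i^\top y$. Then $|\beta|\le\alpha$ and $\|\pi_iy\|^2=(\alpha-\beta)(\alpha+\beta)$. From
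$$1-h=\mathbb E\beta\le\mathbb E\alpha<1-\theta$$
we get $h>\theta$. By the Cauchy–Schwarz inequality,
$$(\mathbb E\|\pi_iy\|)^2\le\mathbb E(\alpha-\beta)\,\mathbb E(\alpha+\beta)=(\mathbb E\alpha)^2-(1-h)^2\le2h.$$
Now $x/h=\hat x_i+\mathbb E(\pi_iy)/h$. The last term is a nonnegative combination of the $w_{i,k,l}$ with total weight
$$\mathbb E\|\pi_iy\|/h\le\sqrt{2/h}\le\sqrt{2/\theta}.$$
Hence $x/h\in\mathbf T_{i,k}$. ∎

*Remark.* The $\mathbf T_{i,k}$ surround the origin as the facets of a polytope would, with a ratio $O(\theta^{-1/2})$ between the outer and inner radii. The LF and the distances of the samples from the origin no longer appear.

### 3.2 Trading samples against vertices

**Theorem 6.** *Under Assumption I, every cone certificate satisfies*
$$\ln\big(3\min\{n,\nu\}\big)\,\ln(3\nu)\ \ge\ \frac{\theta d^2}{64}.$$
*In particular, $\nu\ge\frac13e^{\sqrt\theta\,d/8}$ for every $n$.*

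*Proof.* Put $n'=\min\{n,\nu\}$. Let $E_1$ consist of the $\hat x_i$ with $i\in\bigcup_kI_k$. Let $E_2$ consist of $E_1$ and all nonzero $w_{i,k,l}$. These are sets of unit vectors, with
$$|E_1|\le n',\qquad|E_2|\le\nu+\sum_k\nu_k^2\le2\nu^2.$$
Write $h_j(u)=\max_{w\in E_j}w^\top u$.

Let $u$ be a unit vector. By Lemma 5 its ray meets some $\mathbf T_{i,k}$. The meeting point is $u/s$, where $s=\hat x_i^\top u$, so that $0<s\le h_1(u)\le h_2(u)$. Taking the inner product of this point with $u$ gives
$$\frac1s\le s+\sqrt{2/\theta}\;h_2(u)\le\sqrt{8/\theta}\;h_2(u).$$
By homogeneity, for every $u\neq0$ both $h_j(u)$ are positive and
$$h_1(u)\,h_2(u)\ge\sqrt{\theta/8}\;\|u\|^2.\tag{4}$$

Now let $u$ be uniform on the sphere. By (1) and a union bound,
$$\mathbb P\Big(h_1(u)\ge\sqrt{2\ln(3n')/d}\Big)\le\frac13,\qquad\mathbb P\Big(h_2(u)\ge\sqrt{4\ln(3\nu)/d}\Big)\le\frac29.$$
Some $u$ avoids both events. For this $u$, squaring (4) gives $\theta/8\le8\ln(3n')\ln(3\nu)/d^2$. The last claim follows from $n'\le\nu$. ∎

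### 3.3 Triangulations

For simplicial cells, a volume estimate gives a bound that is superexponential in $d$ when $\theta$ is fixed.

**Theorem 7.** *Under Assumption I, every cone certificate whose cells are simplices satisfies*
$$\nu\ge d^{-2}\big(\theta(d-1)/4\big)^{(d-1)/2},$$
*whatever the number of samples.*

*Proof.* Put $d'=d-1$. By Carathéodory's theorem, the convex hull of $0$ and at most $d+1$ unit vectors in $\mathbb R^{d'}$ is covered by the simplices spanned by $0$ and at most $d'$ of these vectors. At most $\binom{d+1}2\le d^2$ of these simplices have positive volume. Each has volume at most $1/d'!\le(e/d')^{d'}$, by Hadamard's inequality. Hence
$$\mathrm{vol}_{d'}(\mathbf T_{i,k})\le d^2\,(2/\theta)^{d'/2}(e/d')^{d'}.$$

Radial projection onto the unit sphere is $1$-Lipschitz outside the open unit ball, so it does not increase these volumes. By Lemma 5, the projections of the at most $\nu$ sets $\mathbf T_{i,k}$ cover the sphere. The sphere has area at least $(2/\sqrt{d'})^{d'}$, because its orthogonal projection onto $\mathbb R^{d'}$ contains a cube of side $2/\sqrt{d'}$. Therefore $\nu\ge d^{-2}(2\theta d'/e^2)^{d'/2}$, and $2/e^2>1/4$. ∎

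### 3.4 Other norms

The method of [1] allows any $q$-norm, and it becomes a linear program for $q\in\{1,\infty\}$. No choice of $q$ avoids exponential size at fixed $\theta$.

**Proposition 8.** *Let $\|\cdot\|$ be the $q$-norm, $1\le q\le\infty$, in both (2) and Assumption I. Then every certificate satisfying (2) has $\nu\ge e^{\theta^2d/8}$.*

*Proof.* For the cell $\mathbf Y_k$, take $\lambda$ from Lemma 4. Choose $x_i^*$ with $\|x_i^*\|^*\le1$ and $x_i^{*\top}x_i=\|x_i\|$. Put $\rho_k=\sum_i\lambda_i\|x_i\|$ and $\phi_k=\sum_i\lambda_ix_i^*$, so that $\|\phi_k\|^*\le1$. The distance $\|y-x_i\|$ is at least $\|x_i\|-x_i^{*\top}y$, and at least $\|y\|-\|x_i\|$. Thus (3) yields
$$\theta\rho_k<\phi_k^\top y\le\|y\|<2\rho_k\qquad(y\in\mathbf Y_k).$$

Let $u\in\{-1,1\}^d$, and choose $t>0$ and $k$ with $tu\in\mathbf Y_k$. Then $\theta\rho_k<td^{1/q}<2\rho_k$.

- If $q\le2$, then $\|\phi_k\|_2\le d^{1/q-1/2}$. Hence $u^\top\phi_k>\theta\rho_k/t>\frac\theta2\sqrt d\,\|\phi_k\|_2$.
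- If $q\ge2$, some vertex $y$ of $\mathbf Y_k$ has $u^\top y\ge td$, and $\|y\|_2\le2\rho_kd^{1/2-1/q}$. Hence $u^\top y>\frac\theta2\sqrt d\,\|y\|_2$.

In either case, every sign vector satisfies $u^\top w>\frac\theta2\sqrt d\,\|w\|_2$ for some $w$ in a fixed list of at most $\nu$ vectors. By Hoeffding's inequality, each $w$ accounts for a fraction at most $e^{-\theta^2d/8}$ of the sign vectors. ∎

## 4 Attaining the bounds

We return to the Euclidean norm. The constructions apply to the following fields.

**Assumption II.** We have $0<\theta\le1/64$, the field $f$ is $(1-\theta)$-Lipschitz on $\mathbb R^d$, and $\|f(x)+x\|\le2\theta\|x\|$ for all $x$.

Every dataset from such a field satisfies Assumption I. Examples are $f(x)=-(1-\theta)x$ and, more generally, $-(1-\frac32\theta)x+\frac\theta2\psi(x)$ for any $1$-Lipschitz $\psi$ with $\psi(0)=0$.

Let $\mathbf P$ be a convex polytope with $r\mathbf B\subset\mathbf P\subset\mathbf B$, and let $\tau>0$. Its *shell at scale $\tau$* is defined by $\mathbf X=\mathrm{int}(\tau\mathbf P)$ and $\mathbf A=\frac\tau2\mathbf P$, with one cell
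$$\mathbf Y_k=\{tz:z\in\mathbf G_k,\ \tau/2\le t\le\tau\}$$
for each facet $\mathbf G_k$. Its size is at most $2\,(\#\text{facets})(\#\text{vertices})$. If $p_k$ is the outer unit normal of $\mathbf G_k$, then
$$\|y\|\le\tau,\qquad p_k^\top y\ge r\tau/2\qquad(y\in\mathbf Y_k).\tag{5}$$

On a shell we take for $V$ the gauge of $\mathbf P$, so $g_k$ is a positive multiple of $p_k$. This function is constant on $\partial\mathbf A$ and on $\partial\mathbf X$. Extended by a constant to $\mathbf A$, it has the form required in [1], and it certifies all of $\mathbf X$ once it is shown to be a robust LF.

**Lemma 9.** *For positive integers $a,b$ with $ab\le d$, there is a convex polytope $\mathbf P$ with $\frac1{2\sqrt{ab}}\mathbf B\subset\mathbf P\subset\mathbf B$ that has at most $a\,2^{12d/a}$ facets and at most $b^a\,2^{14d/b}$ vertices. If $a=1$, its facets can be divided into at most $(256d/b)^d$ simplices in total.*

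*Proof.* See Appendix A. ∎

Let $\nu^\star(n)$ be the least size of a cone certificate that uses at most $n$ samples of $f$, over all choices allowed in Problem 2.

**Theorem 10.** *Let Assumption II hold, and let $d\ge\theta^{-1}\ln(1/\theta)$.*

1. *For every $n\ge e^{C_0\theta d}$,*
$$\ln\nu^\star(n)=\Theta\Big(\max\Big\{\frac{\theta d^2}{\ln n},\ \sqrt\theta\,d\Big\}\Big).$$
2. *If also $\theta d\ge16$, the least size of a cone certificate with simplicial cells and any number of samples satisfies $\ln\nu=\Theta(d\ln(\theta d))$.*

*Proof.* The lower bounds follow from Theorems 6 and 7, since $\nu\ge2$.

For the upper bounds, take $\mathbf P$ from Lemma 9 with $ab\le1/(64\theta)$. Then $r=1/(2\sqrt{ab})$ satisfies $r^2\ge16\theta$. Use the shell at scale $\tau=r/2$, and sample $f$ at the normals $p_k$. On the cell $\mathbf Y_k$, assign the whole gradient to the sample $p_k$. By (5), every $y\in\mathbf Y_k$ satisfies
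$$\|y-p_k\|^2\le1-r\tau+\tau^2=1-r^2/4<(1-2\theta)^2.$$
Assumption II gives $f(p_k)^\top p_k\le-(1-2\theta)$. So the inequality in (2) holds at every point of the cell.

For the first claim, let $b$ be an integer with $1\le b\le1/(8\sqrt\theta)$, and put $a=\lfloor1/(64\theta b)\rfloor\ge1/(128\theta b)$. The hypothesis on $d$ gives $\ln a\le\theta d$ and $a\ln b\le d/b$. The number of facets, and hence of samples, is then at most $e^{C_0\theta bd}$ for a suitable $C_0$. The number of vertices is $e^{O(d/b)}$. As $\theta bd\le d/b$, we get $\ln\nu=O(d/b)$. It remains to choose
$$b=\Big\lfloor\min\Big\{\frac{\ln n}{C_0\theta d},\ \frac1{8\sqrt\theta}\Big\}\Big\rfloor.$$

For the second claim, take $a=1$ and $b=\lfloor1/(64\theta)\rfloor$. Divide the facets into simplices as in Lemma 9. The part of the shell over one such simplex is projectively a prism, and splits into $d$ simplices. Condition (2) holds at the new vertices, and $\nu\le d(d+1)(2^{15}\theta d)^d$. ∎

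*Remark.* By Proposition 3, the range of $n$ in the first claim is the whole feasible range, up to the value of $C_0$. Some slack is also necessary for the lower bounds. For $\theta\le1/(16d^2)$ the construction above works with a regular simplex, and gives $\nu=2d(d+1)$.

## 5 Letting the multipliers vary within a cell

The lower bounds rest on Lemma 4, in which one weighting of the samples serves a whole cell. We now let the weights depend on the point, and show that much smaller tessellations can then succeed.

### 5.1 A semidefinite test

Fix a cell with vertices $y_1,\dots,y_{\nu_k}$ and gradient $g$. Introduce multipliers $\lambda_{i,l}\ge0$ whose sum $\Lambda=\sum_i\lambda_{i,l}$ does not depend on $l$. For $\mu\in\mathbb R^{\nu_k}$, write
$$s=\sum_l\mu_l,\qquad x=\sum_l\mu_ly_l,\qquad\lambda_i(\mu)=\sum_l\mu_l\lambda_{i,l}.$$
Define a quadratic form in $(\mu,v)\in\mathbb R^{\nu_k}\times\mathbb R^d$ by
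$$Q(\mu,v)=s\,g^\top v+\Lambda\big(\|x\|^2-\|v\|^2\big)+\sum_i\lambda_i(\mu)\Big(2v^\top f_i-2x^\top x_i+s\big(\|x_i\|^2-\|f_i\|^2\big)\Big).$$

**Definition 11.** A continuous PWA function is a *semidefinite certificate* if each cell admits such multipliers, and a matrix $N$ with positive entries, for which
$$Q(\mu,v)+\mu^\top N\mu\le0\qquad\text{for all }(\mu,v).\tag{6}$$

Condition (6) is a linear matrix inequality of order $\nu_k+d$ in $(g,\lambda,N)$. On a given tessellation, the search for such a certificate is therefore an SDP of size polynomial in $n$, $\nu$ and $d$. The ingredients are standard: an S-procedure with affine multipliers, and the usual sufficient condition for copositivity [14].

**Proposition 12.** *A semidefinite certificate is a robust LF. It is also a cone certificate on every sufficiently fine subdivision of its tessellation.*

*Proof.* Let $x$ be a point of the cell, represented by a probability vector $\mu$. Then $s=1$ and $\sum_i\lambda_i(\mu)=\Lambda$. So for all $v$,
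$$g^\top v+\sum_i\lambda_i(\mu)\big(\|x-x_i\|^2-\|v-f_i\|^2\big)=Q(\mu,v)\le-\mu^\top N\mu<0.$$
For $v\in\mathbf F(x)$ the sum is nonnegative, which proves the first claim.

Taking $v=0$ shows that $\Lambda>0$. Hence $Q(\mu,\cdot)$ has a maximizer $v$, and the vectors $\gamma_i=2\lambda_i(\mu)(v-f_i)$ sum to $g$. By the inequality of arithmetic and geometric means,
$$f_i^\top\gamma_i+\|\gamma_i\|\,\|x-x_i\|\le v^\top\gamma_i+\lambda_i(\mu)\big(\|x-x_i\|^2-\|v-f_i\|^2\big).$$
The right sides sum to $Q(\mu,v)<0$. So the inequality in (2) holds, with these $\gamma_i$, on a neighbourhood of $x$. Compactness of the cell gives the second claim. ∎

### 5.2 An exponential gap

In Section 4 the inner radius $r$ was of order $\sqrt\theta$. For the semidefinite test, order $\theta$ is enough.

**Lemma 13.** *Let Assumption II hold, and let $\mathbf P$ be a convex polytope with $32\theta\mathbf B\subset\mathbf P\subset\mathbf B$. Take its shell at scale $1$. Sample $f$ at $2p$ for each outer unit facet normal $p$, and at $2y$ for each vertex $y$ of the shell. Then the gauge of $\mathbf P$ is a semidefinite certificate.*

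*Proof.* Fix a cell with normal $p$. Since (6) is homogeneous in $(g,\lambda,N)$, we may assume that $g=2p$. For each $l$, let $(\lambda_{i,l})_i$ put weight $\frac12$ on each of the samples $2p$ and $2y_l$. Then $\Lambda=1$. Put
$$\xi_l=\sum_i\lambda_{i,l}(f_i+x_i),\qquad\delta_l=\sum_i\lambda_{i,l}\big(\|x_i\|^2-\|f_i\|^2\big),\qquad\xi=\sum_l\mu_l\xi_l.$$
All samples have norm at most $2$, so Assumption II gives $\|\xi_l\|\le4\theta$ and $\delta_l\le16\theta$. Moreover,
$$\sum_i\lambda_i(\mu)x_i=sp+x,\qquad\sum_i\lambda_i(\mu)f_i=-sp-x+\xi.$$
When these are substituted into $Q$, the terms in $p^\top v$ cancel:
$$\begin{aligned}Q(\mu,v)&=-\|v+x\|^2+2v^\top\xi-2s\,p^\top x+s\sum_l\mu_l\delta_l\\&=-\|v+x-\xi\|^2-\mu^\top N\mu,\end{aligned}$$
where
$$N_{ll'}=2p^\top y_l-\delta_l+2y_l^\top\xi_{l'}-\xi_l^\top\xi_{l'}.$$
By (5), $N_{ll'}\ge32\theta-16\theta-8\theta-16\theta^2>0$. This proves (6). ∎

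**Theorem 14.** *Let Assumption II hold.*

1. *If $d\ge\theta^{-2}\ln(1/\theta)$, there is a dataset that admits a semidefinite certificate with $n,\nu\le e^{C\theta d}$.*
2. *If $\theta=1/(32d)$, there is a dataset of $3d+3$ samples that admits a semidefinite certificate with $d+1$ cells, each with one matrix inequality of order $3d$.*

*In both cases the dataset admits cone certificates, and every one of them has size $\nu\ge e^{cd}$, whatever the choice of $\mathbf X$, $\mathbf A$ and the tessellation.*

*Proof.* In the first case, apply Lemma 13 to the polytope of Lemma 9 with $a=b=\lfloor1/(64\theta)\rfloor$. It contains $\frac1{2a}\mathbf B\supset32\theta\mathbf B$. The hypothesis on $d$ gives $ab\le d$ and $a\ln b\le\theta d$, so the polytope has $e^{O(\theta d)}$ facets and vertices. Thus $n,\nu\le e^{C\theta d}$. For a cone certificate from these data, Theorem 6 gives $\ln(3\nu)\ge\theta d^2/(64\ln(3n))=\Omega(d)$.

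In the second case, apply Lemma 13 to a regular simplex inscribed in $\mathbf B$. Its inradius is $1/d=32\theta$. The shell has $d+1$ cells with $2d$ vertices each, and there are $(d+1)+2(d+1)$ samples.

Here Theorem 6 would lose a factor $\ln d$ in the exponent, so we follow Barvinok's Gaussian argument [12]. Consider a cone certificate of size $\nu$, with $E_1,E_2,h_1,h_2$ as in the proof of Theorem 6. Let $G$ be a standard Gaussian vector in $\mathbb R^d$. Šidák's inequality [15] states that the Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures. Since $|E_1|\le6d$ and $\mathbb P(|G_1|\ge t)\le e^{-t^2/2}$,
$$\mathbb P\big(h_1(G)\le6\big)\ge(1-e^{-18})^{6d}\ge e^{-10^{-6}d}.$$
Inequality (4) now reads $h_1(G)h_2(G)\ge\|G\|^2/(16\sqrt d)$. So if $h_1(G)\le6$, then either $\|G\|^2\le d/2$ or $h_2(G)\ge\sqrt d/192$. The first event has probability at most $e^{-d/16}$, by the Chernoff bound. The second has probability at most $2\nu^2e^{-10^{-5}d}$, by a union bound. Hence
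$$e^{-10^{-6}d}\le3\nu^2e^{-10^{-5}d},$$
and $\nu\ge e^{cd}$ follows because $\nu\ge2$.

In both cases, cone certificates exist by Proposition 12. ∎

### 5.3 Comparison of the two programs

Under Assumption II and for $d\ge\theta^{-2}\ln(1/\theta)$, the preceding results determine the least value of $\ln(n\nu)$ for each kind of certificate.

| Certificate | Least $\ln(n\nu)$ |
|---|---|
| Any robust PWA LF | $\Theta(\theta d)$ |
| Semidefinite certificate | $\Theta(\theta d)$ |
| Cone certificate | $\Theta(\sqrt\theta\,d)$ |
| Cone certificate with at most $\lceil e^{C_0\theta d}\rceil$ samples | $\Theta(d)$ |
| Cone certificate with simplicial cells | $\Theta(d\ln(\theta d))$ |

Section 4.3 of [1] observes a relaxation gap between the cone test and exact set membership, and accepts it in exchange for avoiding SDP. Theorem 14 shows that closing this gap by changing the tessellation can take exponentially many constraints, on data for which an SDP of polynomial size succeeds.

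## 6 Conclusion

Whenever the Euclidean Lipschitz bound has slack, the cone program of [1] obeys an inequality of Figiel–Lindenstrauss–Milman type between its numbers of samples and of vertex–cell pairs. No sampling rule or tessellation avoids it. For small slack and large dimension, fields close to $-x$ attain it up to a constant factor. On those fields, multipliers that vary within a cell reduce the program to a size polynomial in the least amount of data.

The constants are not optimized, and the bounds say little about planar examples. The constructions require Assumption II and a chosen tessellation, so they do not show that the semidefinite test is efficient for general systems. The lower bounds concern condition (2), and do not cover methods that use other tests. The sharp dependence on $\theta$ for $q\ne2$ is not determined here.

## A Proof of Lemma 9

**One block.** Let $\varphi$ be the PWA interpolant of $t\mapsto t^2$ at the integers. It is convex, its slopes are nonzero, and $t^2\le\varphi(t)\le t^2+\frac14$. For $j\ge1$, the polytope
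$$\mathbf K_j=\{z\in\mathbb R^j:\varphi(z_1)+\dots+\varphi(z_j)\le j\}$$
lies between the balls of radii $\frac{\sqrt3}2\sqrt j$ and $\sqrt j$.

A unit cube of the integer grid that meets $\mathbf K_j$ has all its corners in the ball of radius $2\sqrt j$. An integer point of that ball has $\ell_1$-norm at most $4j$, so there are at most $2^j\binom{5j}j\le2^{6j}$ such points. Hence at most $2^{6j}$ cubes and $j2^{6j}$ edges of the grid meet $\mathbf K_j$.

The function defining $\mathbf K_j$ is affine on each cube. This has three consequences.

- The boundary of $\mathbf K_j$ is tessellated by at most $2^{6j}$ hyperplane sections of cubes. So $\mathbf K_j$ has at most $2^{6j}$ facets.
- A boundary point in the relative interior of a grid face of dimension at least two is interior to a segment of the boundary. So every vertex lies on a grid edge. Each edge contains at most one boundary point, which leaves at most $j2^{6j}\le2^{7j}$ vertices.
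- Every face of a cube section has at most $2j$ facets. Barycentric subdivision therefore divides the boundary into at most $2^{6j}(2j)^j=(128j)^j$ simplices.

Rescale $\mathbf K_j$ by $1/\sqrt j$, so that it lies between the balls of radii $\frac12$ and $1$.

**Assembling the blocks.** Split the $d$ coordinates into $a$ groups of $b$ nonempty blocks, each of dimension at most $J=\lceil d/(ab)\rceil\le2d/(ab)$. Place a rescaled $\mathbf K_j$ in each block of dimension $j$.

Within a group, take the convex hull of the $b$ polytopes, that is, their free sum. Its vertices are those of the blocks, and its facets are the joins of one facet from each block. It thus has at most $b2^{7J}$ vertices and $2^{6Jb}$ facets. Its gauge is the sum of the gauges of the blocks, so it lies between the balls of radii $1/(2\sqrt b)$ and $1$.

Let $\mathbf P$ be the Cartesian product of the $a$ free sums, scaled by $1/\sqrt a$. It lies between the balls of radii $1/(2\sqrt{ab})$ and $1$. Under products, facet counts add and vertex counts multiply. So $\mathbf P$ has at most $a2^{6Jb}\le a2^{12d/a}$ facets and at most $(b2^{7J})^a\le b^a2^{14d/b}$ vertices.

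If $a=1$, the joins of one boundary simplex from each block divide the facets of $\mathbf P$ into simplices. Since the block dimensions sum to $d$, there are at most $(128J)^d\le(256d/b)^d$ of them. ∎
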